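# How well can a q-state clock model approximate the XY ground state on a random graph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** XY spin glasses are often studied by restricting each spin to $q$ equally spaced directions. Cavity computations by Lupo and Ricci-Tersenghi suggested that the resulting error on the ground-state energy is a stretched exponential in $q$. We prove that it is a power law. On random 3-regular graphs with bimodal or gauge glass disorder of strength $\varepsilon$, and with the same couplings in both models, the error per spin is of order $\min(\varepsilon/q,1/q^2)$. The constants in both bounds are absolute. On these graphs, unequally spaced directions reduce the error to $O(\varepsilon/q^2)$. At fixed $\varepsilon$, however, no choice of $q$ directions converges faster than every power of $q$, even if it is adapted to the sample. For larger degrees we obtain a mean error of order $1/q^2$ for the gauge glass, at fixed $\varepsilon$ and large $q$, and a lower bound of order $1/q^4$ for symmetric bimodal couplings.

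## I. Introduction

The cavity equations of the XY model involve probability densities on the circle, which must be discretized before they can be solved numerically. The usual choice is the $q$-state clock model. Lupo and Ricci-Tersenghi [1,2] measured its accuracy on random 3-regular graphs, within the replica symmetric approximation. They found exponential convergence in $q$ at positive temperature and fitted the zero-temperature error with $\exp[-(q/q^*)^{1/2}]$. They also observed that convergence is worst at low temperature and weak disorder.

The rigorous comparisons between the two models that we know of concern ferromagnets on lattices [3,4], or approximation ratios in quadratic optimization [5]. Rounding the spins shows that the error on the energy per spin is $O(1/q^2)$. We are not aware of an earlier lower bound for the models of Ref. [1]. Such a bound is not automatic, because the couplings are commensurate with the clock. The pure ferromagnet is reproduced exactly, and with $\pm J$ couplings every Ising configuration is a stationary point of the XY energy. One has to exclude that *any* nearly optimal configuration lies on the clock directions.

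Here we determine the order of the error on random 3-regular graphs, jointly in $q$ and in the disorder strength $\varepsilon$. It is $\varepsilon/q$ up to $q\approx1/\varepsilon$, and $1/q^2$ beyond. The stretched exponential therefore cannot be the asymptotic law for the true ground states. The two laws are easy to confuse at moderate $q$: the fitted curves have logarithmic slope $-2$ at $q=16q^*$, which lies between 10 and 13.

The main tool is the entropy inequality of Backhausz and Szegedy [6], related to Bowen's $f$-invariant [7]. They used it to exclude "rigid" colorings of random regular graphs, in which the color of the last neighbor of a vertex is determined by the rest of the star. We show that a clock configuration too close to the XY optimum would be nearly rigid. At weak disorder we also need to show that the spin current emitted by a frustrated bond cannot be confined cheaply to a small region. The canting around such a bond is a classical effect [8], and similar profiles on binary trees were recently used to construct Kuramoto equilibria [9].

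Section II defines the models and states the results. Section III develops the entropy argument, which settles strong disorder, and Sec. IV completes the sharp law. Section V treats arbitrary discretizations and Sec. VI larger degrees. The entropy inequality is proved in the Appendix.

## II. The models

### A. XY model and clock model

Let $q\ge2$ and $h=2\pi/q$, and let $A_q$ be the set of multiples of $h$ modulo $2\pi$. Angles are represented in $(-\pi,\pi]$. The Hamiltonian is

$$\mathcal H(\theta)=\sum_{\langle ij\rangle}(1-\cos\phi_{ij}),\qquad \phi_{ij}=\theta_i-\theta_j-\omega_{ij}.$$

The shifts $\omega_{ij}=-\omega_{ji}$ are independent, with one of the two laws $\nu$ of Ref. [1].

- *Bimodal:* $\nu=(1-\varepsilon)\delta_0+\varepsilon\delta_\pi$, with $q$ even and $0<\varepsilon\le1/2$. This is the $\pm J$ model with $p=1-\varepsilon$.
- *Gauge glass:* $\nu=(1-\varepsilon)\delta_0+\varepsilon\,\mathrm{Unif}(A_q)$, with $0<\varepsilon\le1$.

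A bond with $\omega_{ij}\ne0$ is called a *defect*. The excess energy per spin of a configuration, and the discretization error, are

$$g(\theta)=\frac{\mathcal H(\theta)-\min\mathcal H}{N},\qquad g_q=\min_{\theta\in A_q^N}g(\theta),$$

where $\min\mathcal H$ is taken over continuous spins.

### B. Random graphs

The graph is a uniform $c$-regular graph on $N$ vertices, with $c\ge3$. "With high probability" (whp) and $o(1)$ refer to $N\to\infty$ at fixed $c,q,\varepsilon$, uniformly over spin configurations. We write $C$ and $\kappa$ for positive constants that may change from line to line. They are absolute unless a dependence is indicated.

We use two standard facts. Whp only $o(N)$ balls of any fixed radius contain a cycle. Whp the second adjacency eigenvalue is at most $2\sqrt{c-1}+o(1)$ [10]. Hence every function $u$ on the vertices, with mean $\bar u$, satisfies

$$\sum_i|u_i-\bar u|^2\le C\sum_{\langle ij\rangle}|u_i-u_j|^2.\tag{1}$$

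### C. Results

**Theorem 1.** Let $c=3$. For both disorder distributions and all admissible $q$ and $\varepsilon$, whp

$$\kappa\min\Big(\frac{\varepsilon}{q},\frac1{q^2}\Big)\le g_q\le C\min\Big(\frac{\varepsilon}{q},\frac1{q^2}\Big).$$

**Theorem 2.** Let $c=3$, with either distribution.

(a) There is a set of at most $q$ angles, depending only on $q$, such that whp some configuration with values in this set has $g(\theta)\le C\varepsilon/q^2$.

(b) There is a finite $K(\varepsilon)$, independent of $q$, such that whp every configuration taking at most $q$ distinct values has $g(\theta)\ge q^{-K(\varepsilon)}$.

**Theorem 3.** For every $c\ge3$ one has $g_q\le c\pi^2/(4q^2)$. Moreover:

(a) For the gauge glass with $q\ge q_0(c,\varepsilon)$, $\ \liminf_N\mathbb E\,g_q\ge\kappa(c,\varepsilon)/q^2$.

(b) For bimodal couplings with $\varepsilon=1/2$ and $c\ge4$, whp $g_q\ge\kappa(c)/q^4$.

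These statements compare the two models on the same couplings. For bimodal disorder this is also the convention of Ref. [1]. For the gauge glass, the reference XY model of Ref. [1] has continuous shifts instead.

This change moves the mean XY energy per spin by at most $c\varepsilon h^2/16$. Indeed, either law of a randomized shift is obtained from the other by a centered perturbation of variance at most $h^2/4$ (uniform noise or unbiased rounding). By Taylor's formula, this raises the mean minimum by at most $h^2/8$ per randomized bond. Now $\varepsilon h^2=\max(\varepsilon,h)\min(\varepsilon h,h^2)$. So the law of Theorem 1 also holds for the mean energies in that convention, provided $\varepsilon$ and $1/q$ are below an absolute constant.

## III. Local optimality and entropy

### A. Torques and bond angles

The torque at site $i$ is $t_i=\sum_{j\in\partial i}\sin\phi_{ij}$. Taylor's formula gives

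$$\mathcal H(\theta+\xi)-\mathcal H(\theta)\le\sum_it_i\xi_i+\frac12\sum_{\langle ij\rangle}(\xi_i-\xi_j)^2\le\sum_i(t_i\xi_i+c\,\xi_i^2).\tag{2}$$

Choosing $\xi=-t/(2c)$, we find

$$\sum_it_i^2\le4c\,g(\theta)N.\tag{3}$$

Now add a common uniform angle to all spins of an XY ground state, and round each spin down to $A_q$. The change in each $\theta_i-\theta_j$ is centered and takes two values at distance $h$, so its variance is at most $h^2/4$. The first inequality in (2) yields

$$g_q\le ch^2/16=c\pi^2/(4q^2).\tag{4}$$

A small torque nearly determines the sine of the last bond angle at a site, but not the angle itself. For $c=3$, optimality removes this ambiguity. Call a bond *steep* if $|\phi_{ij}|>3/2$, and note that $3/2<\pi/2$.

**Lemma 1.** Let $c=3$. Whp every configuration has at most $Cg(\theta)N+o(N)$ steep bonds.

*Proof.* Let $\langle uv\rangle$ be steep, oriented so that $\phi=\phi_{uv}\in(3/2,\pi]$, and suppose that its neighborhood of radius 5 is a tree. Put $s=5/2$. At depth $k\le4$ on the side of $u$, set $\xi=s(2^{4-k}-1)/30$. Use the opposite values on the side of $v$, and $\xi=0$ elsewhere.

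The angle $\phi$ increases by $s$. Over all other bonds, $\frac12\sum(\xi_i-\xi_j)^2=4s^2/15=5/3$. Treating $\langle uv\rangle$ exactly and the other bonds as in (2), the energy changes by at most

$$\sum_it_i\xi_i+\frac53-\big[(s-\sin s)\sin\phi-(1-\cos s)\cos\phi\big].$$

The bracket exceeds $7/4$ at $\phi=3/2$ and at $\phi=\pi$. It is a sinusoid, hence positive and concave between these points. The change is therefore at most $\sum_i t_i\xi_i-1/12$.

Apply this move simultaneously to a maximal family of $n$ such bonds at mutual distance greater than 10. By (3) and Cauchy–Schwarz, $n/12\le gN+C\sqrt{ngN}$, so $n\le CgN$. The total number of steep bonds is at most $Cn+o(N)$. ∎

### B. The entropy inequality

Given a configuration, choose a site uniformly and order its neighbors uniformly. Let $X$ be the spin at this site. Let $Y_k$ and $\Omega_k$ be the neighboring spins and the shifts, and put $\phi_k=X-Y_k-\Omega_k$. Brackets $\langle\cdot\rangle$, probabilities $P$ and Shannon entropies $H$ refer to this sampling. The variables $X$ and $Y_k$ have the same law $\mu$. Define

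$$I=D_{\rm KL}\big(\mathrm{law}(X,Y_1,\Omega_1)\,\big\|\,\mu\otimes\mu\otimes\nu\big),$$

$$B=H(Y_c\mid X,Y_1,\dots,Y_{c-1},\Omega_1,\dots,\Omega_c)\le H(\phi_c\mid\phi_1,\dots,\phi_{c-1}).$$

The next lemma adapts the inequality of Ref. [6] to quenched bond variables. It is proved in the Appendix.

**Lemma 2.** Fix $Q$ and any symmetric law $\nu$ on $A_Q$. Whp every $\theta\in A_Q^N$ satisfies $(c/2-1)I\le B+o(1)$.

To bound $B$, we use the following estimate for an integer variable $K$:

$$H(K)\le\langle|K|\rangle\ln(1/s)+4s,\qquad 0<s\le1/2.\tag{5}$$

It is Gibbs' inequality for the law proportional to $s^{|k|}$. We write $\Phi(s)=s\ln(e/s)$. This function satisfies $\Phi(ss')\le\Phi(s)\Phi(s')$ on $(0,1]$.

### C. Strong disorder

From here to the end of Sec. V we take $c=3$. Let $\Psi(\phi_1,\phi_2)$ be the point of $[-3/2,3/2]$ whose sine is closest to $-\sin\phi_1-\sin\phi_2$. Since $\cos(3/2)>1/15$, the function $\Psi$ is 15-Lipschitz in each argument. For the same reason, $|\phi_3-\Psi|\le15|t|$ unless the third bond is steep. Equation (3) and Lemma 1 then give

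$$\big\langle(\phi_3-\Psi(\phi_1,\phi_2))^2\big\rangle\le Cg(\theta)+o(1).\tag{6}$$

For a clock configuration, let $Kh$ be the difference between $\phi_3$ and the multiple of $h$ closest to $\Psi$. Then $B\le H(K)$ and $|K|\le K^2\le4(\phi_3-\Psi)^2/h^2$. By (5), (6) and Lemma 2, for $0<s\le1/2$,

$$g(\theta)\le sh^2\quad\Longrightarrow\quad I\le C\Phi(s)+o(1).\tag{7}$$

On the other hand, the event $\cos\phi_1\le0$ has probability at least $\varepsilon/3$ under $\mu\otimes\mu\otimes\nu$. This holds for any $\mu$, because $\nu$ gives at least that mass to every closed half circle. By Lemma 1 the actual probability of the event is at most $Cg+o(1)$. Pinsker's inequality gives

$$g(\theta)\le\kappa\varepsilon\quad\Longrightarrow\quad I\ge\varepsilon^2/5.\tag{8}$$

The conclusions of (7) and (8) are incompatible for small $s$. Hence, for any $\varepsilon_0>0$, whp

$$g_q\ge\kappa(\varepsilon_0)h^2\qquad\text{if }\varepsilon\ge\varepsilon_0.\tag{9}$$

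## IV. Dependence on the disorder strength

The scale $\varepsilon/q$ has a simple origin. The current $\sin\phi$ leaving an isolated defect halves at every step. It falls to the clock spacing after spreading over about $q$ bonds, and each of these costs about $h^2$. The proof must handle all defects together, with no information on the ground state beyond its optimality.

We first fix the global rotation. Whp there are at most $2\varepsilon N$ defects. Comparison with $\theta\equiv0$ shows that a ground state of either model has $\mathcal H\le4\varepsilon N$. For $z_i=e^{\mathrm i\theta_i}$ we obtain $\sum_{\langle ij\rangle}|z_i-z_j|^2\le C\varepsilon N$. Then (1) gives $N^{-1}\sum_{i,j}|z_i-z_j|^2\le C\varepsilon N$. Rotating a suitable spin $\theta_j$ to zero, we get

$$\sum_i\theta_i^2\le C\varepsilon N.\tag{10}$$

If more than half of the spins share one value, we can and do take $j$ among them.

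### A. Upper bound

Let $\theta$ be an XY ground state satisfying (10), and let $x_i$ be $\theta_i$ minus a median of the $\theta_j$. We claim that

$$\sum_i\min(x_i^2,s^2)\le C\varepsilon sN,\qquad0<s\le2\pi.\tag{11}$$

The argument is the truncation method for elliptic equations with measure data [11]. Let $u_i$ be $x_i$ clipped to $[-s,s]$. All torques vanish, so

$$\sum_{\langle ij\rangle}(u_i-u_j)\sin\phi_{ij}=0.$$

At most $C\varepsilon N$ bonds are defects or have an endpoint with $|\theta|>1/2$, and on these $|u_i-u_j|\le2s$. On every other bond $\phi_{ij}=x_i-x_j\in[-1,1]$, so $(u_i-u_j)\sin\phi_{ij}\ge(u_i-u_j)^2/2$. It follows that $\sum_{\langle ij\rangle}(u_i-u_j)^2\le C\varepsilon sN$. Zero is a median of $u$, so $\sum u_i^2\le2\sum(u_i-\bar u)^2$. Now (1) gives (11).

Rounding $x_i$ to the nearest multiple of $h$ moves it by at most $\min(|x_i|,h)$. By (2) and (11), $g_q\le C\varepsilon h$. Together with (4), this is the upper bound in Theorem 1.

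### B. The cost of many tilted spins

For the rest of this section, $\theta$ is a clock ground state normalized as above. Let $a$ be the fraction of *tilted* spins, those with $\theta_i\ne0$.

**Lemma 3.** There is an absolute $\lambda>0$ such that, whp, $\varepsilon\le\lambda a$ implies $g_q\ge\lambda ah^2$.

*Proof.* Suppose that $\varepsilon\le\lambda a$ and $g_q<\lambda ah^2$. Call a site *regular* if $|\theta_i|\le1$, $|t_i|<h/2$, and none of its bonds is steep or a defect. By (3), (10) and Lemma 1, the fraction of irregular sites is $\eta\le C\lambda a$. By (7), $I\le C\Phi(\lambda)\Phi(a)$.

At a regular site, $\phi_{ij}=\theta_i-\theta_j$ as real numbers, and every nonzero $|\sin\phi_{ij}|$ is at least $h/2$. This gives a maximum principle: either all neighboring spins equal $\theta_i$, or one is larger and one is smaller.

First suppose that $a\le1/100$. A regular tilted site has a tilted neighbor. So the event that $X$ and $Y_1$ are both nonzero has probability at least $(a-\eta)/3\ge a/4$. Under the product law its probability is $a^2$. Hence

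$$I\ge\frac a4\Big(\ln\frac1{4a}-1\Big)\ge\kappa\Phi(a),$$

which is a contradiction for small $\lambda$.

Now suppose that $a>1/100$. By our normalization, no atom of $\mu$ has mass above $0.99$. For small $\lambda$ we have $\eta+\sqrt I\le10^{-6}$. By Pinsker's inequality, the law of $(X,Y_1)$ is within $\sqrt I$ of $\mu\otimes\mu$ in total variation.

Let $x$ be the largest value for which $w=P(X\ge x)$ is at least $10^{-4}$. The maximum principle gives

$$(w-\eta)/3\le P(X\ge x,Y_1\ge x)\le w^2+\sqrt I,$$

which forces $w>1/4$. Since $P(X>x)<10^{-4}$, we get $P(X=x)>1/5$ and $P(X<x)>1/200$. Therefore $P(X=x,Y_1<x)\ge10^{-3}-\sqrt I$. But a regular site with value $x$ and a smaller neighbor also has a neighbor larger than $x$. The same probability is thus at most $\eta+3\cdot10^{-4}$, again a contradiction. ∎

### C. The cost of few tilted spins

**Lemma 4.** There are absolute $a_0,\varepsilon_0>0$ such that for $\varepsilon\le\varepsilon_0$, whp, $a\le a_0$ implies $g_q\ge\kappa\varepsilon^2/(a+\varepsilon)$.

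*Proof.* We may assume that $g_q/\varepsilon$ is below any prescribed absolute constant, since otherwise the claim holds. We will show that

$$\tau:=\sum_i|t_i|\ge\kappa\varepsilon N.\tag{12}$$

The torque vanishes except at tilted sites, their neighbors and the endpoints of defects. These are at most $4(a+\varepsilon)N$ sites. So (12), Cauchy–Schwarz and (3) imply the lemma.

We choose constants in the following order: a large integer $\ell$, a large integer $L\ge\ell$, a small $\delta$, then $a_0=\delta^2$ and a small $\varepsilon_0\le\delta$. Constants $C_L$ depend only on $L$.

*Step 1: a shell around the defects.* Let $d(i)$ be the distance from $i$ to the nearest endpoint of a defect. By (10), some $r\in[L,2L]$ satisfies $\sum_{d(i)=r}\theta_i^2\le C\varepsilon N/L$. Put $\Lambda=\{i:d(i)>r\}$. Setting all spins of $\Lambda$ to zero cannot lower the energy, so

$$\sum_{\langle ij\rangle\text{ meeting }\Lambda}(1-\cos\phi_{ij})\le C\varepsilon N/L.\tag{13}$$

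A directed edge $i\to j$ with $i\notin\Lambda$ and $j\in\Lambda$ is an *entrance*, and its reverse is an *exit*. Let $\mathcal J$ be the sum of $|\sin\phi_{ij}|$ over all entrances.

*Step 2: current reaches the shell.* Consider the defects with $\cos\omega\le0$ whose neighborhood of radius $5L$ is a tree containing no other defect. Whp there are at least $\varepsilon N/3$ of them. Their neighborhoods of radius $r+1$ are disjoint.

Discard a defect if, on one of its two sides, all $2^\ell$ spins at depth $\ell$ have $|\theta|>1/2$. By (10) this removes at most $C2^{-\ell}\varepsilon N$ defects. Also discard it if there is a steep bond within depth $\ell$. By Lemma 1 this removes at most $Cg_qN+o(N)$ more. For large $\ell$, at least $\varepsilon N/4$ defects remain.

Each remaining defect is the middle bond of a path of $2\ell+1$ bonds whose end spins have $|\theta|\le1/2$. Along this path $\sum|\phi|\ge\pi/2-1$, and no bond is steep. Hence one bond has $|\sin\phi|\ge1/(8\ell+4)$.

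Sum the torques over the subtree beyond that bond, down to depth $r$. Internal currents cancel. The current on the bond is therefore bounded by the sum of $|t_i|$ over the subtree plus the sum of $|\sin\phi|$ over its entrances. Summing over defects,

$$\mathcal J+\tau\ge\kappa_1\varepsilon N,\qquad \kappa_1=1/(32\ell+16).\tag{14}$$

*Step 3: transport outside the shell.* Put $y_i=\sin\theta_i$ and $\mathcal Ly(i)=\sum_{j\in\partial i}(y_i-y_j)$. On a bond that is not a defect,

$$y_i-y_j=\cos\theta_i\sin\phi_{ij}+y_i(1-\cos\phi_{ij}).$$

By (13) and the choice of $r$, it follows that

$$\sum_{i\in\Lambda}|\mathcal Ly(i)|\le\tau+\frac{C\varepsilon N}L,\qquad \mathcal J\le\sum_{\rm entrances}|y_i-y_j|+\frac{C\varepsilon N}L.\tag{15}$$

Define $F(i\to j)=2y_i-y_j$, so that $|F|\le3$. If $j$ has neighbors $i,i',k$, then

$$F(j\to k)-\tfrac12F(i\to j)-\tfrac12F(i'\to j)=\mathcal Ly(j).\tag{16}$$

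Thus $F$ is a signed mass carried by the non-backtracking random walk. It is nonzero on at most $6aN$ directed edges.

Call a directed edge *silent* if its head lies in $\Lambda$ and $F$ vanishes on it. For a silent edge $f$, let $e_f$ be an entrance from which a non-backtracking path reaches $f$ in the fewest steps. Ties are broken arbitrarily.

Start the non-backtracking walk from a directed edge $e$ meeting $\Lambda$. Stop it at the first exit or silent edge, time zero included. Assign the payoff $-\operatorname{sgn}F(f)$ at an exit $f$, and $\operatorname{sgn}F(e_f)$ at a silent edge $f$. The payoff is zero if $e_f$ does not exist or if the walk never stops. Let $\chi(e)\in[-1,1]$ be the expected payoff.

For an edge with head in $\Lambda$, either $F=0$ on it, or $\chi$ equals its mean over the two continuations. Multiply (16) by $\chi(j\to k)$ and sum over all directed edges with $j\in\Lambda$. The edges inside $\Lambda$ cancel, leaving

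$$\sum_{\rm entrances}\chi F-\sum_{\rm exits}\chi F\le3\sum_{i\in\Lambda}|\mathcal Ly(i)|.$$

On an exit, $-\chi F=|F|$. For an entrance $e$, let $\beta_e$ be the probability that its walk does *not* stop at a silent edge $f$ with $e_f=e$. Then $\chi(e)F(e)\ge|F(e)|-6\beta_e$. Finally, $F(i\to j)-F(j\to i)=3(y_i-y_j)$. Combining these facts with (15),

$$\mathcal J\le\tau+2\sum_e\beta_e+C\varepsilon N/L.\tag{17}$$

*Step 4: walks from different entrances rarely interfere.* Choose an integer $R$ with $\delta/(2\varepsilon)<2^R\le\delta/\varepsilon$. Call a directed edge *crowded* if the ball of radius $R+2L+2$ around its head contains a cycle or two defects. Run the walk from an entrance $e$ for $R$ steps, ignoring the stopping rule, and let $f$ be its last edge.

Suppose that $f$ is not crowded. Its ball is then a tree with a single defect, and the walk moves away from that defect and stays in $\Lambda$. Consider an entrance that reaches an edge of the walk in no more steps than $e$ does. It points away from the same defect at the same depth, so it equals $e$. If in addition $F(f)=0$, the walk has therefore stopped in the required way.

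By the same uniqueness, the probabilities of ending at a given uncrowded $f$ sum to at most $2^{-R}$ over all entrances. So the uncrowded edges with $F\ne0$ contribute at most $6aN2^{-R}$ to $\sum_e\beta_e$.

A walk that ends at a crowded edge extends backward to a non-backtracking path that starts with a defect and has $r+R+1$ further edges. By the law of large numbers for local counts, whp the number of such paths is at most

$$CN\cdot\varepsilon2^{r+R}\cdot\varepsilon2^{R+2L}+o(N).$$

This holds for all $r\in[L,2L]$ simultaneously. Each walk has probability $2^{-R}$. Altogether,

$$\sum_e\beta_e\le6aN2^{-R}+C_L\varepsilon^22^RN+o(N)\le C_L\delta\varepsilon N.$$

Equations (14) and (17) now give $2\tau\ge(\kappa_1-C/L-C_L\delta)\varepsilon N$. This proves (12). ∎

### D. The lower bound in Theorem 1

Decrease $\varepsilon_0$ so that $\varepsilon_0\le\lambda a_0$. For $\varepsilon\ge\varepsilon_0$ we use (9). For $\varepsilon<\varepsilon_0$ there are three cases.

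- If $a>a_0$, Lemma 3 gives $g_q\ge\lambda a_0h^2$.
- If $a<\varepsilon/\lambda$, Lemma 4 gives $g_q\ge\kappa\varepsilon\ge\kappa\varepsilon h/\pi$.
- Otherwise both lemmas apply, and $g_q\ge\kappa\max(ah^2,\varepsilon^2/a)\ge\kappa\varepsilon h$.

In every case $g_q\ge\kappa\min(\varepsilon h,h^2)$. This completes the proof of Theorem 1. ∎

## V. Arbitrary discretizations

### A. A better choice of angles

At weak disorder most spins deviate only slightly from a common direction. It therefore pays to concentrate the allowed angles there, as in companded quantization [12].

*Proof of Theorem 2(a).* Put $n=\lfloor q/2\rfloor$ and allow the angles $2\pi(k/n)^3$ with $|k|<n$. Rounding $x\in(-2\pi,2\pi)$ toward zero to this set moves it by at most $C|x|^{2/3}/n$. By (11), at most $C\varepsilon N/s$ sites have $|x_i|\ge s$. Hence $\sum_i|x_i|^{4/3}\le C\varepsilon N$. Equation (2) bounds the cost of rounding by $C\varepsilon N/n^2$. ∎

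### B. No choice beats all power laws

*Proof of Theorem 2(b).* Fix a large integer $M=M(\varepsilon)$. Put $h_k=h/M^k$ and $n=\lceil60\varepsilon^{-2}\ln q\rceil$. Suppose that $\theta$ takes at most $q$ values and that $g(\theta)\le h_{n+1}^2$.

Add a common uniform angle $U$ to all spins, and round down to multiples of $h_k$. Call the result $\theta^{(k)}$, and let $H_k$ be the entropy of its single-spin law. The grids are nested, so $H_k\le H_{k+1}\le\ln q$. Hence some $k\in\{1,\dots,n\}$ satisfies

$$\mathbb E_U(H_{k+1}-H_k)\le\varepsilon^2/60.$$

For large $M$, a bond with $\cos\phi\le0$ in $\theta^{(k)}$ is steep in $\theta$. The proof of (8) thus gives $I\ge\varepsilon^2/5$ for $\theta^{(k)}$. By Lemma 2, this configuration has $B\ge\varepsilon^2/10-o(1)$ for every $U$.

To bound $B$ from above, reveal the spins $X,Y_1,Y_2$ on the finer grid $h_{k+1}$. This costs entropy at most $3(H_{k+1}-H_k)$. Using $\Psi$ and the shifts, we can then predict the unrounded value $Y_3+U$ with error at most

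$$\zeta=31h_{k+1}+|\phi_3-\Psi(\phi_1,\phi_2)|.$$

The bond angles here are those of $\theta$, so $\zeta$ does not depend on $U$.

Round both the prediction and the true value down to the grid $h_k$, and let $K$ be the signed number of steps between them. Then $|K|$ is at most the number of grid points within $\zeta$ of $Y_3+U$. By (6),

$$\mathbb E_U\langle|K|\rangle\le2\langle\zeta\rangle/h_k\le C/M+o(1).$$

Equation (5) gives $\mathbb E_UB\le\varepsilon^2/20+C\Phi(1/M)+o(1)$, a contradiction for large $M$. Therefore $g(\theta)>h_{n+1}^2\ge q^{-K(\varepsilon)}$. ∎

## VI. Larger degrees

The upper bound in Theorem 3 is (4). The proof of Lemma 1 is specific to $c=3$, so the lower bounds need other arguments.

### A. Gauge glass

*Proof of Theorem 3(a).* We first show that $\min\mathcal H\ge N/Q^2$ whp, for a large even $Q=Q(\varepsilon)$ and all $q\ge Q$. Suppose not. Round the optimal spins and the shifts to the nearest points of $A_Q$, with ties toward zero. The rounded system has $\langle|\phi_1|\rangle\le C/Q$, so $B\le H(\phi_1)\le C$ by (5). On the other hand,

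$$I\ge2H(X)+H(\Omega_1)-H(X,Y_1,\phi_1)\ge H(\Omega_1)-H(\phi_1)\ge\varepsilon\ln(Q/2)-C.$$

For large $Q$ this contradicts Lemma 2.

Now assume $h\le1/2$, and always select the lexicographically first clock ground state. Fix the graph, a bond $\langle uv\rangle$ and all other shifts. Let $m_k$ be the clock minimum when $\omega_{uv}=kh$, and let $\psi_k$ be the angle $\phi_{uv}$ in the selected state. Using the states at $k$ and $k+1$ as competitors for each other gives

$$\sin(\psi_k-h/2)\le\frac{m_k-m_{k+1}}{2\sin(h/2)}\le\sin(\psi_{k+1}+h/2).\tag{18}$$

Put $\alpha_k=\arcsin(\sin\psi_k)$. Then (18) implies $\alpha_k-\alpha_{k+1}\le h$. If both values lie in $[-1,1]$, it implies more precisely that

$$\alpha_k-\alpha_{k+1}\le(\operatorname{sgn}\cos\psi_k+\operatorname{sgn}\cos\psi_{k+1})\,h/2.$$

A descent of $\alpha$ within $[-1,1]$ thus requires both cosines to be positive and $\psi_{k+1}=\psi_k-h$. In that case $\theta_u-\theta_v$ is unchanged. Both selected states are then the first minimizer with this value of $\theta_u-\theta_v$, so they coincide. Their torques at $u$ differ by $\sin\psi_k-\sin\psi_{k+1}\ge h/2$, whence

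$$t_u(k)^2+t_u(k+1)^2\ge h^2/8.$$

Let $V=\max m_k-\min m_k\le2$. Over one period, the middle term of (18) takes a value at least $V/2\pi$ and a value at most $-V/2\pi$. If $V>\pi h$, the periodic sequence $\alpha_k$ must therefore descend across a centered interval of length $V/\pi-h$. This requires at least $V/(\pi h)-1$ descents within $[-1,1]$. In all cases,

$$\frac1q\sum_kt_u(k)^2\ge\frac{h^2(V-\pi h)}{32\pi^2}.$$

We have $V\ge1-\cos\psi_k$ for every $k$, since the shift can be changed to satisfy the bond without moving any spin. Also $\nu\ge\varepsilon\,\mathrm{Unif}(A_q)$. Averaging, summing over bonds and applying (3) gives

$$4c^2\,\mathbb E\,g_q\ge\frac{\varepsilon h^2}{32\pi^2}\Big(\frac{\mathbb E\min\mathcal H}{N}-\frac{\pi ch}2\Big).\tag{19}$$

The bracket exceeds $1/(2Q^2)$ for large $q$ and $N$. ∎

Inequality (19) holds on every graph of maximum degree $c$, including finite-dimensional lattices.

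### B. Symmetric bimodal couplings

*Proof of Theorem 3(b).* Suppose that a clock configuration has $g\le sh^4$. We write $\gtrsim$ and $\lesssim$ for inequalities up to an additive error that, at fixed $c$, vanishes as $N\to\infty$ and then $s\to0$, uniformly in $q$.

Let $b$ be the conditional mean of $\operatorname{sgn}\cos\phi_1$ given $|\cos\phi_1|$. Put

$$\Gamma=\Big\langle\tfrac{1+b}2\ln(1+b)+\tfrac{1-b}2\ln(1-b)\Big\rangle\ge\frac{\langle b^2\rangle}2+\frac{\langle b^2\rangle^2}{12}.$$

Under $\mu\otimes\mu\otimes\nu$ the variable $\cos\phi_1$ is symmetric, so $I\ge\Gamma$.

Distinct values of the sine on $A_q$ differ by at least $2\sin^2(h/2)>h^2/5$. Hence $\sin\phi_c$ is determined by the other bond angles and by the integer $K$ nearest to $10t/h^2$. Equation (3) gives $\langle|K|\rangle\le\langle K^2\rangle\le Ccs$, so $H(K)\lesssim0$ by (5). Specifying the sign of $\cos\phi_c$ costs entropy at most $\ln2-\Gamma$. Thus $B\lesssim\ln2-\Gamma$, and Lemma 2 gives

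$$\frac c2\,\Gamma\lesssim\ln2.\tag{20}$$

We contradict (20) using Gaussian waves [13]. Put $J_{ij}=\cos\omega_{ij}$ and $\rho=2\sqrt{c-1}/c$. Place independent standard complex Gaussians on the sites. Let $Z_i$ be the sum of those within distance $R$ of $i$, each multiplied by $(c-1)^{-{\rm distance}/2}$ and by the product of the $J$'s along a shortest path. Normalize $Z_i$ to unit variance. On all but $o(N)$ bonds,

$$J_{ij}\,\mathbb E Z_i\bar Z_j=\frac{2R/\sqrt{c-1}}{1+Rc/(c-1)},$$

which tends to $\rho$ as $R\to\infty$.

For standard complex Gaussians of real correlation $\rho$, the cosine of the phase difference has mean $\frac\pi4\rho\,{}_2F_1(\frac12,\frac12;2;\rho^2)$ [14]. This is at least $\frac\pi4\rho(1+\rho^2/8)$. Comparing $\theta$ with the configuration $\arg Z_i$ gives

$$\langle\cos\phi_1\rangle\gtrsim\frac\pi4\rho\,(1+\rho^2/8).\tag{21}$$

Next we perturb $\theta$ in the random direction $\xi_i=\sqrt2\,\mathrm{Im}(Z_ie^{-\mathrm i\theta_i})$, in the spirit of Ref. [15]. For large $R$, the mean energy change per bond under $\theta\mapsto\theta+\gamma\xi$ approaches

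$$\Big\langle\cos\phi_1\big(1-e^{-\gamma^2(1-\rho\cos\phi_1)}\big)\Big\rangle=\gamma^2\big(\langle\cos\phi_1\rangle-\rho\langle\cos^2\phi_1\rangle\big)+O(\gamma^4).$$

This change is at least $-2g/c$. Taking $\gamma=s^{1/4}$, we find $\langle\cos\phi_1\rangle\gtrsim\rho\langle\cos^2\phi_1\rangle$. By Cauchy–Schwarz and (21),

$$\langle b^2\rangle\ge\frac{\langle\cos\phi_1\rangle^2}{\langle\cos^2\phi_1\rangle}\gtrsim\frac\pi4\rho^2(1+\rho^2/8).$$

For $c\ge4$ it follows that

$$\frac c2\,\Gamma\gtrsim\frac\pi4\Big(1-\frac1c\Big)\Big(1+\frac{\rho^2}4\Big)=\frac\pi4\Big(1-\frac2{c^2}+\frac1{c^3}\Big)>0.699.$$

Since $\ln2<0.694$, this contradicts (20) for small $s=s(c)$. ∎

## VII. Conclusions

On random 3-regular graphs, the clock model misses the XY ground-state energy by an amount of order $\min(\varepsilon/q,1/q^2)$ per spin. At weak disorder the error falls only as $1/q$ until $q$ reaches $1/\varepsilon$. This agrees with the slow convergence seen in that corner of the phase diagram in Ref. [1]. Unequally spaced angles remove this regime, but no choice of angles gives superpolynomial convergence.

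Fast convergence at fixed positive temperature is compatible with these results, but it cannot be uniform in $T$. Take normalized single-spin measures, and restrict the XY partition function to a box of side $\sqrt T$ around a ground state. For $T\le1/2$ and $c=3$, the free energy densities then satisfy $f^{(q)}-f^{\rm XY}\ge g_q-CT\ln(1/T)$.

Our theorems concern true ground states, and we have not analyzed the replica symmetric equations themselves. Three questions remain open: the sharp exponent for bimodal couplings when $c\ge4$, the best exponent in Theorem 2(b), and the comparison with continuous gauge glass shifts at strong disorder.

## Appendix: Proof of Lemma 2

We use the configuration model. It produces a simple graph with probability bounded away from zero, so it is enough to prove the claim there. Label the $c$ half-edges at each site.

A configuration assigns to each site a *star*: its spin, and the neighboring spin and the shift along each half-edge. Only polynomially many empirical laws of stars are possible. Fix one, and let $H_*=H(X,Y_1,\Omega_1,\dots,Y_c,\Omega_c)$ be the entropy of its symmetrization over the order of the neighbors. Put $H_e=H(X,Y_1,\Omega_1)$ and $H_\nu=-\langle\ln\nu(\Omega_1)\rangle$.

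There are at most $e^{NH_*}$ assignments of stars with this law. For a given assignment, each half-edge of type $(x,y,\omega)$ must be paired with one of type $(y,x,-\omega)$. By Stirling's formula, this has probability at most $e^{-cNH_e/2+O(\ln N)}$. The shifts then take the prescribed values with probability $e^{-cNH_\nu/2}$. By Markov's inequality and a union bound, whp every configuration satisfies

$$H_*-\frac c2(H_e+H_\nu)\ge-N^{-1/2}.$$

The chain rule and the inequality $H(\Omega_c)\le H_\nu$ give

$$H_*\le H(X)+(c-1)\big(H_e-H(X)\big)+H_\nu+B.$$

Since $I=2H(X)+H_\nu-H_e$, the last two displays imply $(c/2-1)I\le B+N^{-1/2}$. ∎

## References

[1] C. Lupo and F. Ricci-Tersenghi, Phys. Rev. B **95**, 054433 (2017); arXiv:1610.02014.

[2] C. Lupo, *Critical properties of disordered XY model on sparse random graphs*, PhD thesis, arXiv:1706.08899.

[3] A. C. D. van Enter, C. Külske, and A. A. Opoku, *Discrete approximations to vector spin models*, arXiv:1104.4241.

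[4] M. Cicalese, G. Orlando, and M. Ruf, *The N-clock model: Variational analysis for fast and slow divergence rates of N*, arXiv:2012.09548.

[5] S. Zhang and Y. Huang, SIAM J. Optim. **16**, 871 (2006).

[6] Á. Backhausz and B. Szegedy, *On large girth regular graphs and random processes on trees*, arXiv:1406.4420, Sec. 4.

[7] L. Bowen, Ann. Math. **171**, 1387 (2010).

[8] W. M. Saslow and G. Parker, Phys. Rev. Lett. **56**, 1074 (1986).

[9] C. Carvallo, P. Groisman, and D. Mitsche, *Random 3-regular graphs are not globally synchronizing*, arXiv:2610.09135.

[10] J. Friedman, Mem. Amer. Math. Soc. **195**, no. 910 (2008).

[11] L. Boccardo and T. Gallouët, J. Funct. Anal. **87**, 149 (1989).

[12] W. R. Bennett, Bell Syst. Tech. J. **27**, 446 (1948).

[13] E. Csóka, B. Gerencsér, V. Harangi, and B. Virág, Random Struct. Algorithms **47**, 284 (2015).

[14] U. Haagerup, Israel J. Math. **60**, 199 (1987).

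[15] S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira, *Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality*, Proc. COLT (2017).
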